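# Koopman Rate Inference at Infinite Closure Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when added observables remove the bias of the projected Koopman logarithm at a fixed observation interval. The setting is a reversible stochastic reaction network sampled at equilibrium, on a state space that may be infinite. An exact variational formula reduces the question to a density problem that does not involve the interval. If the equilibrium has an exponential moment, increasing closure depth recovers the rates of every bimolecular network. This order is sharp. For an irreducible trimolecular network, dictionaries of unbounded closure depth converge to wrong rates at every interval. The reaction-generated dictionaries can fail at order four. Complete polynomial dictionaries succeed at every reaction order, with an error that decays as a stretched exponential in the degree.

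**Keywords.** Koopman operator, chemical master equation, matrix logarithm, closure depth, detailed balance, Stieltjes moment problem

**MSC codes.** 60J27, 65F60, 44A60, 92C42

## 1. Introduction

The drift of a mass-action network is linear in its rate vector $c$. The rates can therefore be read from the action of the Koopman generator $\mathcal A$ on the species counts $x_s$. Given state pairs separated by a time $h$, extended dynamic mode decomposition (EDMD) estimates the compression of $e^{h\mathcal A}$ to a space $\mathcal F$ of observables. With unlimited data, the fitted generator is
$$
h^{-1}\log\big(P_{\mathcal F}\,e^{h\mathcal A}|_{\mathcal F}\big). \tag{1.1}
$$
Compression and logarithm do not commute, so the resulting rates $c_{\mathcal F}$ are generally biased.

Dendukuri and Petzold [6] control this bias through the *closure depth* $r$, which requires $\mathcal Ax_s,\dots,\mathcal A^rx_s\in\mathcal F$. On a finite state space with $h\|\mathcal A\|<\log2$, they obtain a bias of $O(h^{r+1})$ for odd $r$ and $O(h^{r+2})$ for even $r$. Their limit is $h\to0$ at fixed depth. In an experiment, however, the instrument often fixes $h$, and only the dictionary can change. This suggests the opposite limit:

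*At a fixed observation interval, does infinite closure depth recover the rates?*

On a finite state space the hierarchy terminates. With unbounded copy numbers it need not terminate, and $\|\mathcal A\|$ is typically infinite.

Earlier work on (1.1) does not cover this limit. Mauroy and Gonçalves [13] prove convergence for deterministic flows by first sending $h$ to zero. They report numerical evidence that larger dictionaries also help at fixed $h$. Zeng et al. [19] treat a fixed interval, but assume an invariant subspace on which the generator is bounded. Meng et al. [14] avoid the logarithm. Korda and Mezić [10] prove strong convergence of EDMD operators, which does not by itself control a logarithm when the spectrum accumulates at zero.

For reversible processes, Hansen and Scheinkman [8] show that one transition operator determines the generator. Gobet, Hoffmann, and Reiß [7] use spectral information at a fixed interval to estimate scalar diffusions. The one-sided error of a compressed reversible semigroup is known from the operator Jensen inequality [5] and the variational principle of Noé and Nüske [15]. Our formula for this error uses the device behind Kosaki's expression for relative entropy [11].

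The other ingredient is the moment problem. Its connection with density of Krylov spaces is developed by Caruso and Michelangeli [4] and Caruso [3]. The sufficient condition that we verify is of the Stieltjes-vector type studied in [12, 16]. The counterexamples draw on classical mechanisms of indeterminacy, including those of Stieltjes's log-normal example, Berg's cube of a normal variable [1], and polynomial approximation on discrete sets [2].

We connect these ideas to the reaction order $p$. When the equilibrium has an exponential moment, the relaxation spectrum of a species has a tail bounded by
$$
C\exp(-a\lambda^{1/p}).
$$
The critical exponent for polynomial approximation on a half-line is $1/2$. Bimolecular networks reach this exponent, and closure removes their bias (Theorem 4.2). We construct a trimolecular network on the other side of the threshold, whose limiting rates are wrong for every $h>0$ (Theorem 5.2). The rate-independent construction of [6] can fail in the same way at order four (Theorem 5.3). In contrast, all polynomials of degree at most $q$ give an error $O(\exp(-aq^{1/(2p)}))$ for every $p$ and $h$ (Theorem 4.4).

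Throughout, the reaction set is known, the process is reversible, and the pairs are drawn at equilibrium. The theorems concern the infinite-sample estimator.

## 2. Reversible Networks and the Projected Logarithm

We first place the generator in a Hilbert space. We then specify the dictionaries and the extraction of rates.

### 2.1. Equilibrium sampling

Consider $N$ species and $M$ channels with reactant vectors $\nu_k$, jumps $\zeta_k$, and rates $c_k>0$. Let
$$
\mathcal A=\sum_{k=1}^Mc_k\mathcal A_k,\qquad
\mathcal A_kf(\mathbf x)=\phi_k(\mathbf x)[f(\mathbf x+\zeta_k)-f(\mathbf x)],\qquad
\phi_k(\mathbf x)=\prod_i\binom{x_i}{\nu_{ik}}.
$$
The *order* of the network is $p=\max\{1,|\nu_1|,\dots,|\nu_M|\}$, where $|\cdot|$ is the $\ell^1$ norm.

**Definition 2.1 (Reversible equilibrium).** A *reversible equilibrium* is a probability law $\mu$ with finite moments of all orders and full support on a closed state set $\mathcal X\subseteq\mathbb N_0^N$, such that the probability fluxes between any two states are equal. It has an *exponential moment* if $\sum_{\mathbf x}\mu(\mathbf x)e^{a|\mathbf x|}<\infty$ for some $a>0$.

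The product Poisson law of a detailed-balanced network has these properties, as do its normalized restrictions to unions of communicating classes [18]. We fix a reversible equilibrium and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$.

The total jump rate is $\mu$-integrable. The jump chain thus has a finite invariant measure on each class, so the process does not explode. Its Koopman semigroup is self-adjoint and equals $e^{-tL}$ for a self-adjoint $L\ge0$. It is also a contraction on $L^4(\mu)$, by Jensen's inequality.

For a polynomial $f$, the sum of the absolute jumps of $f$ during $[0,t]$ has finite mean. Dynkin's formula therefore gives $e^{-tL}f-f=\int_0^te^{-uL}\mathcal Af\,du$. Hence polynomials belong to the domain of every power of $L$, and $Lf=-\mathcal Af$.

Let $\sigma_f$ be the spectral measure of $f$, characterized by
$$
\langle f,e^{-tL}f\rangle=\int_0^\infty e^{-t\lambda}\,d\sigma_f(\lambda).
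$$
The map $g\mapsto g(L)f$ is an isometry from $L^2(\sigma_f)$ onto a closed subspace $\mathcal C_f$, the *cyclic subspace* of $f$.

### 2.2. Dictionaries and rate extraction

Let $\mathcal F_0$ be the span of the constant, the species, and the $\phi_k$. A *dictionary* is a finite-dimensional space of polynomials on $\mathcal X$ that contains $\mathcal F_0$. Three families appear in [6]:
$$
\begin{aligned}
\mathcal G_r&=\mathcal F_0+\operatorname{span}\{\mathcal A^jx_s: j\le r,\ s\le N\},\\
\mathcal F_r&=\mathcal F_0+\operatorname{span}\{\mathcal A_{k_j}\cdots\mathcal A_{k_1}x_s: j\le r,\ k_i\le M,\ s\le N\},\\
\mathcal P_q&=\{\text{polynomials of degree at most }q\},\qquad q\ge p.
\end{aligned}
$$
A dictionary has closure depth $r$ exactly when it contains $\mathcal G_r$. The *reaction-generated* space $\mathcal F_r$ has this depth and does not depend on the rates. The space $\mathcal P_q$ is the *mass-action dictionary*.

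For fixed $h>0$, set
$$
K=e^{-hL},\qquad K_{\mathcal F}=P_{\mathcal F}K|_{\mathcal F},\qquad L_{\mathcal F}=-h^{-1}\log K_{\mathcal F},
$$
where $P_{\mathcal F}$ is the orthogonal projection. Since $K$ is a positive injective contraction, the eigenvalues of $K_{\mathcal F}$ lie in $(0,1]$. The principal logarithm therefore exists for every dictionary and every interval, and $L_{\mathcal F}\ge0$.

As in [6], added observables are orthogonalized against the base, and rates are read from the base coefficients of the species rows. With $P_0=P_{\mathcal F_0}$, this gives
$$
c_{\mathcal F}=\mathcal R\big((-P_0L_{\mathcal F}x_s)_{s\le N}\big). \tag{2.1}
$$
Here $\mathcal R:\mathcal F_0^N\to\mathbb R^M$ is a fixed linear map with $\mathcal R((\mathcal Ax_s)_s)=c$. We assume the stoichiometric rank condition of [6], which provides this map. Constants $C,a,b>0$ below may change between statements.

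## 3. Projection Bias at a Fixed Observation Interval

Reversibility turns the bias into a nonnegative quadratic form. We express this form through best approximations and identify its limit along nested dictionaries.

### 3.1. A variational formula

For $f,g\in\mathcal F$, define the symmetric *bias form*
$$
\mathcal E_{\mathcal F}(f,g)=\langle f,(L-L_{\mathcal F})g\rangle,\qquad
\mathcal E_{\mathcal F}(f)=\mathcal E_{\mathcal F}(f,f).
$$
For $\eta>0$, let $R_\eta=(K+\eta)^{-1}$ and $\|v\|_\eta^2=\langle v,(K+\eta)v\rangle$. Note that $\eta\|v\|^2\le\|v\|_\eta^2\le(1+\eta)\|v\|^2$.

**Theorem 3.1 (Exact bias).** *For every $h>0$, every dictionary $\mathcal F$, and every $f\in\mathcal F$,*
$$
\mathcal E_{\mathcal F}(f)=\frac1h\int_0^\infty\min_{g\in\mathcal F}\|R_\eta f-g\|_\eta^2\,d\eta. \tag{3.1}
$$
*In particular, $0\le\mathcal E_{\mathcal F}(f)\le\langle f,Lf\rangle$, and enlarging $\mathcal F$ cannot increase $\mathcal E_{\mathcal F}(f)$.*

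*Proof.* For $0<\kappa\le1$,
$$
-\log\kappa=\int_0^\infty\Big(\frac1{\kappa+\eta}-\frac1{1+\eta}\Big)d\eta,
$$
with a nonnegative integrand. Apply this identity to $K$ and to $K_{\mathcal F}$. Both resulting quadratic forms are finite at $f$, and subtraction gives
$$
h\,\mathcal E_{\mathcal F}(f)=\int_0^\infty\big[\langle f,R_\eta f\rangle-\langle f,(K_{\mathcal F}+\eta)^{-1}f\rangle\big]\,d\eta.
$$
For $g\in\mathcal F$,
$$
\|R_\eta f-g\|_\eta^2=\langle f,R_\eta f\rangle-2\langle f,g\rangle+\langle g,(K_{\mathcal F}+\eta)g\rangle.
$$
The minimum occurs at $g=(K_{\mathcal F}+\eta)^{-1}f$ and equals the preceding integrand. This proves (3.1). The upper bound follows from $L_{\mathcal F}\ge0$. ∎

**Corollary 3.2 (Rate error).** *There is a constant $C$, independent of $h$ and $\mathcal F$, such that*
$$
|c_{\mathcal F}-c|\le C\max_s\mathcal E_{\mathcal F}(x_s)^{1/2}.
$$

*Proof.* Represent component $k$ of $\mathcal R$ by vectors $g_{ks}\in\mathcal F_0$. Then (2.1) gives
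$$
c_{\mathcal F,k}-c_k=\sum_s\mathcal E_{\mathcal F}(g_{ks},x_s). \tag{3.2}
$$
Apply the Cauchy–Schwarz inequality for $\mathcal E_{\mathcal F}$ and the bound $\mathcal E_{\mathcal F}(g_{ks})\le\langle g_{ks},Lg_{ks}\rangle$. ∎

### 3.2. The limit along nested dictionaries

**Theorem 3.3 (Convergence criterion).** *Consider an increasing sequence of dictionaries, and let $H$ be the closure of their union. The bias forms converge on $\mathcal F_0$ to a nonnegative form $\mathcal E_\infty$, and the rates converge to a vector $c_\infty$. For $f\in\mathcal F_0$,*
$$
\mathcal E_\infty(f)=0\quad\Longleftrightarrow\quad\mathcal C_f\subseteq H. \tag{3.3}
$$
*Thus $\mathcal E_\infty(f)$ vanishes either at every observation interval or at none.*

*Proof.* The integrands in (3.1) decrease, and the first is integrable. Dominated convergence gives
$$
\mathcal E_\infty(f)=\frac1h\int_0^\infty\min_{g\in H}\|R_\eta f-g\|_\eta^2\,d\eta.
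$$
Polarization and (3.2) give convergence of the forms and rates.

The integral vanishes exactly when $R_\eta f\in H$ for almost every $\eta$. By continuity, this then holds for every $\eta>0$. It remains to show that the vectors $R_\eta f\in\mathcal C_f$ span a dense subspace of $\mathcal C_f$.

Suppose $g\in L^2(\sigma_f)$ is orthogonal to every function $(e^{-h\lambda}+\eta)^{-1}$. Expansion in $1/\eta$ gives $\int e^{-nh\lambda}g\,d\sigma_f=0$ for all integers $n\ge0$. The Weierstrass theorem in the variable $e^{-h\lambda}$ implies $g=0$. ∎

An error in a species row could lie in coefficients that $\mathcal R$ ignores. The next lemma excludes this possibility in our examples.

**Lemma 3.4 (Transfer to the rates).** *Suppose $\mathcal F_0=U\oplus\operatorname{span}\{\phi_k:k\in I\}$, where $\mathcal AU\subseteq U$ and these $\phi_k$ are linearly independent. Suppose $\mathcal R$ reads each $c_k$, $k\in I$, as a nonzero multiple of the coefficient of $\phi_k$ in row $s$. If $\mathcal E_\infty(x_s)>0$, then $c_\infty\ne c$.*

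*Proof.* The limiting error of row $s$ is the vector $e\in\mathcal F_0$ satisfying $\langle g,e\rangle=\mathcal E_\infty(g,x_s)$ for $g\in\mathcal F_0$. Taking $g=x_s$ shows that $e\ne0$.

If $c_\infty=c$, then $e\in U$. Since $U$ is finite dimensional and invariant, $\mathcal C_e\subseteq U\subseteq H$. Hence $\mathcal E_\infty(e)=0$. The Cauchy–Schwarz inequality now gives $\|e\|^2=\mathcal E_\infty(e,x_s)=0$, a contradiction. ∎

## 4. Dictionaries That Remove the Bias

In this section $\mu$ has an exponential moment. We use the standard fact that polynomials are dense in $L^2$ of any finite measure on $\mathbb R^n$ with an exponential moment. Indeed, a function orthogonal to them defines a signed measure whose Fourier transform is analytic near $\mathbb R^n$ and has zero Taylor series at the origin.

### 4.1. Reaction order and the spectral tail

**Lemma 4.1 (Spectral tail).** *For each polynomial $f$, there is $a>0$ such that $\int\exp(a\lambda^{1/p})\,d\sigma_f(\lambda)<\infty$.*

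*Proof.* Let $d=\deg f$ and $J=\max_k|\zeta_k|$. The total jump rate is at most $C(1+|\mathbf x|)^p$. Induction gives
$$
|\mathcal A^jf(\mathbf x)|\le C^{j+1}(1+|\mathbf x|+Jj)^{pj+d}.
$$
The exponential moment implies $\|(1+|\mathbf x|)^n\|\le(Cn)^n$ for $n\ge1$. After enlarging $C$, we obtain $\|L^jf\|\le(Cj)^{pj}$ for $j\ge1$. Therefore
$$
\sigma_f((\lambda,\infty))\le\lambda^{-2j}\|L^jf\|^2\le(Cj\lambda^{-1/p})^{2pj}.
$$
For large $\lambda$, take $j=\lfloor\lambda^{1/p}/(eC)\rfloor$. The right side is then at most $e^{-2pj}$, which proves the claim. ∎

### 4.2. Bimolecular networks

**Theorem 4.2 (Recovery through closure).** *Let $p\le2$, and let $\mu$ have an exponential moment. For every $h>0$, the rates converge to $c$ along any sequence of dictionaries whose closure depths tend to infinity. In particular, $c_{\mathcal G_r}\to c$ and $c_{\mathcal F_r}\to c$.*

*Proof.* Fix a species $x_s$. Let $\tau$ be the symmetric measure on $\mathbb R$ whose image under $y\mapsto y^2$ is $\sigma_{x_s}$. By Lemma 4.1, $\tau$ has an exponential moment, so polynomials are dense in $L^2(\tau)$. Taking even parts shows that they are dense in $L^2(\sigma_{x_s})$.

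The vectors $\mathcal A^jx_s$ therefore span a dense subspace of $\mathcal C_{x_s}$. Theorem 3.3 gives $\mathcal E_{\mathcal G_r}(x_s)\to0$. Every dictionary of depth $r$ contains $\mathcal G_r$, so monotonicity and Corollary 3.2 complete the proof. ∎

### 4.3. Mass-action dictionaries of any reaction order

The complete polynomial spaces admit a quantitative bound. Its first ingredient uses the fact that copy numbers are integers, and requires no smoothness of the approximated function.

**Lemma 4.3 (Approximation on the lattice).** *There are $C,b>0$ such that, for all $u\in L^4(\mu)$ and $q\ge0$,*
$$
\operatorname{dist}_{L^2(\mu)}(u,\mathcal P_q)\le Ce^{-bq}\|u\|_{L^4(\mu)}.
$$

*Proof.* For some $\theta\in(0,1)$, we have $\mu\le C\omega^{\otimes N}$, where $\omega(y)=(1-\theta)\theta^y$. The orthonormal Meixner polynomials $m_n$ for $\omega$ satisfy [9, §9.10]
$$
\sum_{y\ge0}\omega(y)m_n(y)z^y=\frac{1-\theta}{1-\theta z}\left(\frac{\sqrt\theta\,(1-z)}{1-\theta z}\right)^n.
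$$
On $|z|=1$, the expression in parentheses has modulus at most $2\sqrt\theta/(1+\theta)<1$. Its modulus is thus at most some $\kappa<1$ on a slightly larger circle. Cauchy's estimate on that circle, summed over $y$, gives $\|m_n\|_{L^1(\omega)}\le C\kappa^n$.

Extend a bounded function $u$ by zero outside $\mathcal X$. Its coefficient of multi-index $\mathbf n$ in the tensor Meixner basis is at most $C\kappa^{|\mathbf n|}\|u\|_\infty$ in modulus. Parseval's identity gives
$$
\operatorname{dist}_{L^2(\mu)}(u,\mathcal P_q)\le Ce^{-2bq}\|u\|_\infty
$$
for some $b>0$. For general $u$, apply this bound to the part with $|u|\le e^{bq}\|u\|_{L^4}$. The remaining part has $L^2$ norm at most $e^{-bq}\|u\|_{L^4}$. ∎

**Theorem 4.4 (Recovery through polynomial degree).** *Let the network have any order $p$, and let $\mu$ have an exponential moment. For every $h>0$, there are $C,a>0$ such that*
$$
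|c_{\mathcal P_q}-c|\le C\exp\big(-aq^{1/(2p)}\big),\qquad q\ge p.
$$

*Proof.* Fix $f=x_s$. With $b$ from Lemma 4.3, let $\ell=\lfloor\sqrt{bq}/4\rfloor$. We may assume $\ell\ge1$. Split (3.1) at $\eta=e^{-\ell}$ and $\eta=e^\ell$.

*Small shifts.* For $\eta<e^{-\ell}$, choose $g=0$. This range contributes at most
$$
\int\log(1+e^{h\lambda-\ell})\,d\sigma_f
\le e^{-\ell/2}\|f\|^2+\int_{h\lambda>\ell/2}(1+h\lambda)\,d\sigma_f
\le Ce^{-a\ell^{1/p}}
$$
to the integral, by Lemma 4.1.

*Large shifts.* For $\eta>e^\ell$, choose $g=f/\eta$. Since $R_\eta f-g=-\eta^{-1}R_\eta Kf$, the integrand is at most $\eta^{-3}\|f\|^2$. The contribution is at most $Ce^{-2\ell}$.

*Intermediate shifts.* Let $S=e^{-hL/\ell}$, so that $R_\eta=\varphi(S)$ with $\varphi(z)=(z^\ell+\eta)^{-1}$. We claim that $|\varphi|\le2/\eta$ within distance $1/(6\ell)$ of $[0,1]$. If $|z|\le1/(2e)$, then $|z^\ell|\le e^{-\ell}/2\le\eta/2$. Otherwise $\operatorname{Re}z>0$ and $|\sin\arg z|\le2e/(6\ell)<1/\ell$. Then $|\arg z|\le\pi/(2\ell)$ and $\operatorname{Re}z^\ell\ge0$, which proves the claim.

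This neighborhood contains the Bernstein ellipse of $[0,1]$ with parameter $e^{1/(4\ell)}$. A function that is analytic and bounded by $B$ in the ellipse with parameter $\varrho$ has Chebyshev coefficients at most $2B\varrho^{-n}$ in modulus [17, Theorem 8.1]. Hence
$$
\varphi(z)=\sum_{n\ge0}a_nT_n(2z-1),\qquad |a_n|\le4\eta^{-1}e^{-n/(4\ell)}.
$$
Set $v=\sum_{n\le4\ell^2}a_nT_n(2S-I)f$. The spectral theorem gives
$$
\|R_\eta f-v\|\le C\eta^{-1}\ell e^{-\ell}.
$$
On $L^4(\mu)$ we have $\|2S-I\|\le3$, so the Chebyshev recurrence gives $\|T_n(2S-I)\|\le7^n$. Thus $\|v\|_{L^4}\le C\eta^{-1}7^{4\ell^2}$. Since $bq\ge16\ell^2$, Lemma 4.3 approximates $v$ from $\mathcal P_q$ with error at most $C\eta^{-1}e^{-8\ell^2}$. The intermediate range therefore contributes at most
$$
C\ell^2e^{-2\ell}\int_{e^{-\ell}}^{e^\ell}\frac{1+\eta}{\eta^2}\,d\eta\le C\ell^2e^{-\ell}.
$$

Together, the three bounds give $\mathcal E_{\mathcal P_q}(x_s)\le C\exp(-a\ell^{1/p})$. Apply Corollary 3.2. ∎

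**Remark 4.5 (Finite samples).** For a fixed dictionary and $m$ independent equilibrium pairs, the empirical rates converge almost surely to $c_{\mathcal F}$ as $m\to\infty$. A diagonal argument then gives consistency in probability in Theorems 4.2 and 4.4, at fixed $h$, when the dictionary grows slowly enough with $m$.

## 5. Networks with Bias at Infinite Closure Depth

We now show that Theorem 4.2 is sharp. Each example has a species whose spectral measure retains substantial mass throughout a sequence of high-frequency windows.

### 5.1. An obstruction to polynomial density

The following lemma is a version of Krein's classical obstruction that applies to discrete measures. Its proof uses interpolation, in the spirit of [2].

**Lemma 5.1 (Infinite codimension).** *Let $\sigma$ be a finite measure on $[0,\infty)$ with all moments finite. Suppose that, for some $\alpha\in(0,1/2)$ and all large $t$,*
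$$
\sigma([t,t+\sqrt t])\ge e^{-t^\alpha}. \tag{5.1}
$$
*Then the closure of the polynomials has infinite codimension in $L^2(\sigma)$.*

*Proof.* Choose $\rho\in(2,1/\alpha)$ and let $I_k=[k^\rho,k^\rho+k^{\rho/2}]$. Fix any $k_0\ge2$ large enough that $\sigma(I_k)\ge e^{-k^{\alpha\rho}}$ for $k\ge k_0$. Arbitrary nodes $t_k\in I_k$ can be written as $t_k=y_k^\rho$ with $y_k\in[k,k+\tfrac12]$.

The function $G(v)=\log|1-v^{-\rho}|$ is integrable on $(0,\infty)$ and monotone on each side of $1$. Its integral is $\pi\cot(\pi/\rho)>0$. For $|j-k|\ge2$, the value $G(y_j/y_k)$ lies between the integrals of $G(y/y_k)$ over $[j-1,j]$ and $[j+1,j+2]$. The terms with $j=k\pm1$ are $O(\log k)$. So is the integral of $|G(y/y_k)|$ over $[0,k_0+1]\cup[k-2,k+3]$. Consequently,
$$
\sum_{j\ge k_0,\ j\ne k}\log|1-t_k/t_j|=k\pi\cot(\pi/\rho)+O(\log k), \tag{5.2}
$$
uniformly in the choice of nodes.

Given a polynomial $Q$, choose each $t_k$ to minimize $|Q|$ on $I_k$. With $t_*=k_0^\rho$,
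$$
|Q(t_k)|\le e^{k^{\alpha\rho}/2}\,\|Q\mathbf 1_{[t_*,\infty)}\|_{L^2(\sigma)}.
$$
Interpolate $Q$ at the first $1+\deg Q$ nodes. On $[0,t_*]$, the Lagrange basis polynomial $\Lambda_k$ satisfies
$$
|\Lambda_k(\lambda)|\le\prod_{j\ge k_0,\ j\ne k}|1-t_k/t_j|^{-1}\le Ce^{-bk}.
$$
The first inequality uses $|t_j-\lambda|\le t_j$ and the fact that the factors from unused nodes exceed one. The second is (5.2). Since $\alpha\rho<1$, summation over $k$ gives
$$
\sup_{[0,t_*]}|Q|\le C\,\|Q\mathbf 1_{[t_*,\infty)}\|_{L^2(\sigma)}, \tag{5.3}
$$
with $C$ independent of $Q$.

Suppose polynomials converge in $L^2(\sigma)$ to a compactly supported function. Choose $t_*$ beyond its support. By (5.3), they converge uniformly to zero on $[0,t_*]$, so the limit is zero. The compactly supported functions form an infinite-dimensional space, and this space meets the polynomial closure only at zero. ∎

### 5.2. An irreducible trimolecular network

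Let $\gamma_1=1$ and $\gamma_2=\sqrt2$. Consider the ten channels
$$
X\underset{2}{\overset{1}{\rightleftharpoons}}2X,\qquad
Z_i+X\underset{2\gamma_i}{\overset{\gamma_i}{\rightleftharpoons}}Z_i+2X,\qquad
\varnothing\underset{\gamma_i}{\overset{\gamma_i}{\rightleftharpoons}}Z_i,\qquad i=1,2. \tag{5.4}
$$
The network is irreducible on $\{x\ge1\}\times\mathbb N_0^2$. It satisfies detailed balance with
$$
\mu(x,z_1,z_2)\propto\frac1{x!\,z_1!\,z_2!},
$$
which has all exponential moments. Only the two source reactions share a propensity, and their jumps are independent. The species rows therefore identify all ten rates.

**Theorem 5.2 (Failure at order three).** *For network (5.4) and every $h>0$, the limit $\lim_{r\to\infty}c_{\mathcal G_r}$ exists and differs from $c$.*

*Proof.* We compute $\sigma_x$ in terms of a simpler chain and verify (5.1).

*Step 1: the spectral measure.* Define
$$
\mathcal Bf(x)=x[f(x+1)-f(x)]+x(x-1)[f(x-1)-f(x)].
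$$
This bimolecular chain is reversible for the Poisson law of mean one conditioned on $x\ge1$. Let $\tau$ be the spectral measure of the observable $x$ for this chain.

In (5.4), the $Z_i$ evolve autonomously. Conditional on their paths, $X$ is the $\mathcal B$-chain run with the clock
$$
\Theta_t=t+\sum_i\gamma_i\int_0^tZ_i(u)\,du.
$$
Thus $\langle x,e^{-tL}x\rangle=\int\mathbb E[e^{-\lambda\Theta_t}]\,d\tau(\lambda)$.

Put $\theta=\lambda/(1+\lambda)$. A molecule with a unit exponential lifetime $V$ satisfies
$$
\mathbb E\,e^{-\lambda\min(V,u)}=1-\theta\big(1-e^{-(1+\lambda)u}\big).
$$
Let $Z$ be a stationary immigration–death process with both rates one. Averaging over its Poisson initial population and Poisson arrivals gives
$$
\mathbb E\exp\Big(-\lambda\int_0^tZ(u)\,du\Big)=\exp\Big(-\theta t-\theta^2\big(1-e^{-(1+\lambda)t}\big)\Big).
$$
The right side is the Laplace transform of $\theta+(1+\lambda)\xi$, where $\xi$ is Poisson with mean $\theta^2$. For $Z_i$, replace $t$ by $\gamma_it$. Uniqueness of Laplace transforms yields
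$$
\sigma_x(I)=\int\mathbb P\big[\lambda+(1+\sqrt2)\theta+(1+\lambda)(\xi_1+\sqrt2\,\xi_2)\in I\big]\,d\tau(\lambda), \tag{5.5}
$$
where $\xi_1,\xi_2$ are independent Poisson variables with mean $\theta^2$.

*Step 2: mass in a wide window.* The leading term of $\mathcal Bx^n$ is $-nx^{n+1}$. For $j\ge1$, the polynomial $\mathcal B^jx$ therefore has degree $j+1$ and leading coefficient $\pm j!$. It vanishes at zero, so conditioning the Poisson law on $x\ge1$ increases its norm. A monic polynomial of degree $n$ has squared Poisson norm at least $n!$, the value for the Charlier polynomial [9, §9.14]. Hence
$$
\int\lambda^{2j}\,d\tau\ge(j!)^2(j+1)!\ge(j/e)^{3j}.
$$

For large $t$, take $j=\lceil t^{0.36}\rceil$. This moment is at least $e^{-3j}t^{1.08j}$. The range $\lambda<t^{0.53}$ contributes at most $Ct^{1.06j}$. On $\lambda>t^{0.73}$ we have $j\le2\lambda^{36/73}$, so $\lambda^{2j}\le e^{a\sqrt\lambda}$ for any fixed $a>0$ once $t$ is large. By Lemma 4.1 for $\mathcal B$, this range contributes $O(1)$. The remaining range contributes at least one, and therefore
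$$
\tau([t^{0.53},t^{0.73}])\ge t^{-2j}\ge\exp(-Ct^{0.36}\log t). \tag{5.6}
$$

*Step 3: mass in a narrow window.* For large $u$, the interval $[u,u+18/u]$ contains a number $n_1+\sqrt2\,n_2$ with $n_1,n_2\in\mathbb N_0$. To see this, choose a continued-fraction convergent of $\sqrt2$ with denominator $d\in[u/6,u/2]$. Its error is less than $d^{-2}$. The points $\sqrt2\,n_2$, $0\le n_2<d$, then meet every closed arc of length $3/d$ modulo one. Since $\sqrt2\,n_2<u$, the corresponding integer $n_1$ is nonnegative.

For $\lambda\in[t^{0.53},t^{0.73}]$, apply this fact with
$$
u=\frac{t-\lambda-(1+\sqrt2)\theta}{1+\lambda}\in\Big[\frac t{2\lambda},\frac t\lambda\Big].
$$
On the event $(\xi_1,\xi_2)=(n_1,n_2)$, the random variable in (5.5) lies in
$$
[t,\,t+72\lambda^2/t]\subseteq[t,\,t+72t^{0.46}]\subseteq[t,\,t+\sqrt t].
$$
Here $n_i\le2t^{0.47}$ and $\theta^2\in[\tfrac14,1]$. The event thus has probability at least $\exp(-Ct^{0.47}\log t)$. Together with (5.6), this proves (5.1) for $\sigma_x$ with $\alpha=0.48$.

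*Step 4: the limiting rates.* Let $W$ be the closed span of the vectors $\mathcal A^jx$. By Lemma 5.1, $W$ has infinite codimension in $\mathcal C_x$. The space $U=\operatorname{span}\{1,z_1,z_2\}$ is invariant under $\mathcal A$. The closure of $\bigcup_r\mathcal G_r$ is consequently $H=\mathcal F_0+W$.

Since $\mathcal F_0$ is finite dimensional, $H$ cannot contain $\mathcal C_x$. Theorem 3.3 gives $\mathcal E_\infty(x)>0$ for every $h$. Lemma 3.4, applied with this $U$ and the six channels that change $X$, gives $c_\infty\ne c$. ∎

Theorem 4.4 also applies to (5.4). The same equilibrium pairs therefore determine the correct rates through $\mathcal P_q$, and the failure is due to the choice of observables.

### 5.3. Reaction-generated observables and variable catalysts

The spaces $\mathcal G_r$ are the smallest dictionaries of each depth, and they depend on the true rates. The larger, rate-independent spaces $\mathcal F_r$ can fail as well. For a complex $Y$ of catalysts, consider
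$$
\varnothing\rightleftharpoons X,\qquad Y\rightleftharpoons Y+X, \tag{5.7}
$$
with all four rates equal to one. Catalyst counts are constant along each trajectory but vary between observed pairs. Let $x$ be Poisson with mean one and independent of these counts. The resulting law is reversible.

**Theorem 5.3 (Failure of rate-independent dictionaries).** *For network (5.7), the following hold at every $h>0$.*

1. *Let $Y=Z_1+Z_2+Z_3$, with independent Poisson counts of mean one. The order is four, $\mu$ has all exponential moments, and $\lim_rc_{\mathcal F_r}\ne c$.*
2. *Let $Y=Z$, with $\mathbb P(z=n)\propto\exp(-\log^2(n+1))$. The order is two, $\mu$ has all moments, and both $\lim_rc_{\mathcal F_r}$ and $\lim_qc_{\mathcal P_q}$ differ from $c$.*

*Proof.* Let $w=z_1z_2z_3$ in the first case and $w=z$ in the second. We first verify (5.1) for the law of $w$. This is immediate in the second case.

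In the first case, for large $t$, put
$$
n=\lceil t^{1/4}\rceil,\qquad u=t/n,\qquad i=\lceil\sqrt u\rceil,\qquad j=\lfloor\sqrt{i^2-u}\rfloor.
$$
Then $0\le i^2-j^2-u\le2j+1\le Cu^{1/4}$. Hence
$$
(i-j)(i+j)n\in[t,\,t+Ct^{7/16}].
$$
Each of the three factors is at most $Ct^{3/8}$. The probability that the catalyst counts equal these factors is at least $\exp(-Ct^{3/8}\log t)$. This proves (5.1) with $\alpha=2/5$.

Set $f=x-1$. Conditional on the catalysts, $x$ relaxes to its mean at rate $1+w$, so $e^{-tL}f=e^{-t(1+w)}f$. Thus $\mathcal C_f$ consists of the functions $g(w)f$, with norm $(\mathbb E\,g(w)^2)^{1/2}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal C_f$, given by $\Pi v=f\,\mathbb E[vf\mid w]$. The four channel operators annihilate the catalyst counts and preserve the polynomials of the form $Q_1(w)+Q_2(w)x$. Hence $\Pi$ maps every $\mathcal F_r$ into $\{Q(w)f:Q\text{ a polynomial}\}$. In the second case it also maps every $\mathcal P_q$ into this set.

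If $\mathcal C_f\subseteq H$, applying $\Pi$ would show that polynomials are dense in $L^2$ of the law of $w$. This contradicts Lemma 5.1. Since $\mathcal E_\infty(1)=0$, Theorem 3.3 gives $\mathcal E_\infty(x)=\mathcal E_\infty(f)>0$. Apply Lemma 3.4 to the propensities $1,x,w,wx$, with $U=\operatorname{span}\{z_1,z_2,z_3\}$ in the first case and $U=\{0\}$ in the second. ∎

The second case is a discrete analogue of log-normal catalyst variability. It shows that finiteness of all moments cannot replace the exponential moment in Theorems 4.2 and 4.4.

## 6. Discussion and Conclusions

Closure depth measures how many terms of the short-time expansion of a species lie in the dictionary. Removing the bias of that species at a fixed interval requires its entire cyclic subspace. Reaction order determines whether the first property guarantees the second. For reversible equilibria with an exponential moment, the results are as follows, and each entry that is settled holds at every $h>0$.

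| Dictionaries | $p\le2$ | $p=3$ | $p=4$ |
|---|---|---|---|
| Any sequence with depth tending to infinity | Recovers $c$ | Can fail | Can fail |
| Reaction-generated $\mathcal F_r$ | Recovers $c$ | Not settled | Can fail |
| Mass-action $\mathcal P_q$ | Recovers $c$ | Recovers $c$ | Recovers $c$ |

The failures involve neither aliasing nor sampling error. Every projected matrix has positive spectrum, the rates are identifiable, and the estimates converge as observables are added. Agreement between successive closure levels therefore does not certify that the bias has disappeared.

**Future work.** We have not decided whether the reaction-generated spaces always suffice at order three. The counterexamples prove that the limiting bias is nonzero but do not estimate its size, and we do not claim that the exponent in Theorem 4.4 is optimal. An explicit choice of dictionary size for a finite sample would require variance bounds as the smallest eigenvalue of $K_{\mathcal F}$ approaches zero. Irreversible dynamics and transient sampling laws lack the positivity used in Theorem 3.1 and need a different argument.
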